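# Deterministic Stationary Policies in the ε-Optimization Model for the First Arrival Target Distribution Function

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a controlled system is run only once, the chance that its total output exceeds a required level is often more relevant than the mean output. Markov decision processes (MDPs) with such probability criteria are treated in [1–3]. A policy that is optimal for one level must in general keep track of the reward already collected, and it may be poor at other levels. An operator would prefer a single rule that depends only on the present state and is reliable at all levels.

Yu, Lin, and Yan [4] studied the total return earned until the first arrival at a target set. They proved that if some policy is optimal for all initial states and all levels, then so is a deterministic stationary policy [4, Corollary 4.2]. Their experiments indicate that this hypothesis is rarely met. They therefore recommended the ε-optimization model, in which a policy may fall short of the optimal probability by ε at each level. This raises a question that we have not found in the literature. *If some policy is ε-optimal at all levels, must a deterministic stationary policy be nearly optimal at all levels, and with what error?*

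Related work does not settle the question. References [5, 6] construct uniformly nearly optimal stationary policies for a single expected total reward, whereas here each level is a separate criterion. Reference [7] shows that, among continuous functionals of the return, backward induction on the original states can optimize only the mean and the exponential utilities of [8]. Reference [9] uses these utilities as proxies for a threshold probability. In our problem an exponential utility gives an error of order $\varepsilon l$ on the levels $0,\dots,l$, which says nothing once $l$ reaches $1/\varepsilon$. Advantages of nonstationary policies in other settings are given in [10] for approximate dynamic programming and in [11] for MDPs with constraints on subprocesses.

In this paper the question is answered, up to a logarithmic factor, for countable systems with positive integer running rewards and nonnegative integer exit rewards. Consider the systems that have a policy which is ε-optimal for all initial states and levels. Let $H(\varepsilon,l)$ be the worst case, over these systems, of the least error of a deterministic stationary policy on all initial states and the levels $[0,l]$. We prove that, for $0<\varepsilon\le 1/32$ and integers $l\ge 24$,

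$$\tfrac1{54}\min\{\varepsilon l,\ \varepsilon^{1/3}\}\ \le\ H(\varepsilon,l)\ \le\ \min\{3(l+1)\varepsilon,\ 27\,\varepsilon^{1/3}\lceil\log_2 l\rceil^{4/3}\}. \tag{1}$$

Thus the error grows linearly until $l$ is about $\varepsilon^{-2/3}$. From there on it is $\varepsilon^{1/3}$ up to a power of $\log l$, whatever the numbers of states and actions. Some power of $\log l$ is necessary, and $H(\varepsilon,l)\to1$ as $l\to\infty$ for every $\varepsilon>0$.

Section 2 describes the model. Section 3 expresses the error of a policy as a sum of one stage losses and derives the linear bound. Section 4 introduces a cost that weighs these losses on many scales, and estimates it by cutting and pasting an ε-optimal policy. The stationary policy is obtained in Section 5. Section 6 contains two families of finite systems. The first gives the lower bounds. The second shows that without a restriction on $l$, or without integrality, even randomized Markov policies can fail almost completely.

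## 2. MODEL DESCRIPTION

We use the model of [4]. The countable state space $S$ is divided into a *target set* $S_0$ and a set $S_1$ of *running states*. Each $i\in S_1$ has a countable nonempty action set $A(i)$. The transition law is $q(j\mid i,a)$, the running reward is $r(i,a)$, and the exit reward at $i\in S_0$ is $e(i)$. Each target state is absorbing and has one action, with running reward zero. Unless stated otherwise, the system is an *integer system*:

$$r(i,a)\in\{1,2,\dots\},\quad i\in S_1;\qquad e(i)\in\{0,1,\dots\},\quad i\in S_0.$$

Let $\Pi$ be the set of all randomized history-dependent policies. Let $F$ be the set of decision functions, and $f^\infty$ the deterministic stationary policy defined by $f\in F$. A policy is *Markov* if its action probabilities depend only on the stage and the present state.

The state and action at stage $n$ are $Y_n$ and $\Delta_n$, and $T$ is the first arrival time at $S_0$. Put

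$$R_n=\sum_{t<n}r(Y_t,\Delta_t),\qquad W=R_T+e(Y_T),$$

with $W=+\infty$ if $T=+\infty$. The *objective function*, the *value function*, and the *regret* are

$$V_i(\pi,x)=P_i^\pi\{W>x\},\qquad V_i^*(x)=\sup_{\pi\in\Pi}V_i(\pi,x),\qquad \rho_i(\pi,x)=V_i^*(x)-V_i(\pi,x).$$

Only integer levels $x$ need be considered. The function $V_i^*$ is nonincreasing and equals 1 for $x<0$. For a level set $L$, the set of *ε-optimal policies* is

$$\Pi^*(L,\varepsilon)=\{\pi:\ \rho_i(\pi,x)\le\varepsilon,\ \forall i\in S_1,\ x\in L\}.$$

For $\varepsilon>0$ and an integer $l\ge1$, define

$$H(\varepsilon,l)=\sup\ \inf_{f\in F}\ \sup_{i\in S_1,\ 0\le x\le l}\rho_i(f^\infty,x),$$

where the first supremum is over all integer systems with $\Pi^*([0,+\infty),\varepsilon)\ne\varnothing$.

## 3. BASIC PROPERTIES OF THE REGRET

The *one stage loss* of action $a$ at level $x$ is

$$g(i,a,x)=V_i^*(x)-\sum_{j\in S}q(j\mid i,a)V_j^*(x-r(i,a)).$$

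One may take action $a$ and continue almost optimally from each successor, so $0\le g\le1$. Also $g=0$ if $x<0$ or $i\in S_0$. Along the process, let

$$M_n(x)=V^*_{Y_n}(x-R_n),\qquad G_n(x)=g(Y_n,\Delta_n,x-R_n).$$

If $\mathcal F_n$ is generated by $Y_0,\Delta_0,\dots,Y_n$, then under every policy

$$E[M_{n+1}(x)\mid\mathcal F_n,\Delta_n]=M_n(x)-G_n(x). \tag{2}$$

The next two theorems are standard in substance. The first is a performance difference identity (compare [12]), and the second belongs to discounted dynamic programming [13].

**THEOREM 1.** *For $n>x$ we have $M_n(x)=\mathbf 1\{W>x\}$ and $G_n(x)=0$. For all $\pi$, $i$, and $x$,*

$$\rho_i(\pi,x)=E_i^\pi\sum_{n\ge0}G_n(x). \tag{3}$$

*Proof.* Let $n>x$. If $T\le n$, the first assertion follows from the definitions. If $T>n$, then $W\ge R_n\ge n>x$, so $M_n(x)=1$ and $G_n(x)=0$. Summing (2) gives (3). ∎

Given $0<\beta<1$ and a bounded cost $c(i,a)\ge0$ that vanishes on $S_0$, let

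$$C_i(\pi)=E_i^\pi\sum_{n\ge0}\beta^{R_n}c(Y_n,\Delta_n). \tag{4}$$

**THEOREM 2.** *For every $\eta>0$ there exists $f\in F$ such that $C_i(f^\infty)\le\inf_\pi C_i(\pi)+\eta$ for all $i\in S_1$.*

*Proof.* The function $U(i)=\inf_\pi C_i(\pi)$ is bounded and nonnegative. Conditioning on the first transition gives

$$U(i)\ge\inf_{a\in A(i)}\Big\{c(i,a)+\beta^{r(i,a)}\sum_jq(j\mid i,a)U(j)\Big\}.$$

Let $f(i)$ attain this infimum within $(1-\beta)\eta$. Iterating, and using $R_n\ge n$ for $n<T$, we obtain

$$C_i(f^\infty)\le U(i)+(1-\beta)\eta\,E_i^{f^\infty}\sum_{n<T}\beta^{R_n}\le U(i)+\eta.\qquad ∎$$

**COROLLARY 2.1.** $H(\varepsilon,l)\le3(l+1)\varepsilon$.

*Proof.* Take $\beta=l/(l+1)$ and $c(i,a)=\sum_{y\ge0}\beta^yg(i,a,y)$. By (3),

$$C_i(\pi)=\sum_{x\ge0}\beta^x\rho_i(\pi,x).$$

This is at most $(l+1)\varepsilon$ for an ε-optimal policy. Theorem 2 gives $f$ with $\rho_i(f^\infty,x)\le\beta^{-l}((l+1)\varepsilon+\eta)$ for $0\le x\le l$. Finally $\beta^{-l}<3$. ∎

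The policy in this proof nearly optimizes an exponential utility. The factor $l$ appears because all levels up to $l$ receive comparable weights.

## 4. A MULTISCALE COST AND THE CUT-AND-PASTE OF ε-OPTIMAL POLICIES

We now give a level a large weight only if the value function drops substantially near it. Fix an integer $J\ge1$ and $0<\delta\le1$. Put $N=2^J$, $\beta=2^{-1/N}$, and

$$\lambda_i(y)=\frac1N+\sum_{j=1}^J2^{-j}\,\mathbf 1\big\{V_i^*(y-2^{j-1})-V_i^*(y+2^{j-1})\ge\delta\big\}, \tag{5}$$

$$c(i,a)=\sum_{y=0}^{2N-1}\lambda_i(y)\,g(i,a,y). \tag{6}$$

In this section and the next, $C_i(\pi)$ denotes (4) with this $\beta$ and this $c$. We show that a small cost implies a small regret, and then that some policy has a small cost.

The weights come from a randomly shifted dyadic partition, a device familiar from geometric approximation [14]. Given an *offset* $\omega\in\{0,\dots,N-1\}$, a *cell of height* $j$, $0\le j\le J$, is an interval $I=(a,a+2^j]$ with $a\equiv\omega\pmod{2^j}$. Its length is denoted by $|I|$. The *mass* at stage $n$ of any interval with integer endpoints is

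$$m_n((a,b])=M_n(a)-M_n(b).$$

Mass is nonnegative and additive, and disjoint intervals have total mass at most 1.

Call an integer $x$ *guarded at stage $n$* if $x\equiv\omega\pmod N$, or if $x$ is the midpoint of a cell $I$ of positive height with $m_n(I)\ge\delta$. For a uniform offset, $x\equiv\omega\pmod N$ has probability $1/N$, and $x$ is the midpoint of a cell of height $j$ with probability $2^{-j}$. These events are disjoint. Hence, on each trajectory,

$$\frac1N\#\{\omega:\ x\text{ is guarded at stage }n\}=\lambda_{Y_n}(x-R_n). \tag{7}$$

**THEOREM 3.** *For all $\pi\in\Pi$, $i\in S_1$, and $0\le x\le N$,*

$$\rho_i(\pi,x)\le J\delta+4C_i(\pi).$$

*Proof.* Fix $\omega$. Let $I_j$ be the cell of height $j$ containing $x$, and $b_j$ its right endpoint. Then

$$x=b_0\le b_1\le\dots\le b_J<2N.$$

Let $j_n$ be the largest $j\ge1$ such that $m_t(I_j)<\delta$ for some $t\le n$, with $j_n=0$ if there is none. Put $j_{-1}=0$ and $X_n=b_{j_n}$. The sequence $X_n$ is nondecreasing and adapted to $\mathcal F_n$.

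We claim that $X_n$ is guarded at stage $n$. This is clear if $X_n=b_J$. Otherwise let $j$ be the least index with $b_j>X_n$. Then $b_{j-1}=X_n$, so $I_{j-1}$ is the left half of $I_j$ and $X_n$ is the midpoint of $I_j$. Since $j>j_n$, we have $m_n(I_j)\ge\delta$, which proves the claim.

If $j_n>j_{n-1}$, then $m_n(I_{j_n})<\delta$ and $(X_{n-1},X_n]\subset I_{j_n}$. Such an increase occurs at most $J$ times. Therefore

$$\sum_{n\ge0}[M_n(X_{n-1})-M_n(X_n)]\le J\delta. \tag{8}$$

By Theorem 1, $M_{2N}(X_{2N-1})=\mathbf 1\{W>X_{2N-1}\}\le\mathbf 1\{W>x\}$. Consequently

$$M_0(x)-\mathbf 1\{W>x\}\le\sum_{n<2N}[M_n(X_{n-1})-M_n(X_n)]+\sum_{n<2N}[M_n(X_n)-M_{n+1}(X_n)].$$

Taking expectations and using (2) and (8) gives

$$\rho_i(\pi,x)\le J\delta+E_i^\pi\sum_{n\ge0}G_n(X_n). \tag{9}$$

If $G_n(X_n)>0$, then $R_n\le X_n<2N$, so $\beta^{R_n}\ge1/4$. By the claim,

$$G_n(X_n)\le4\beta^{R_n}\sum_{y=0}^{2N-1}\mathbf 1\{y+R_n\text{ is guarded at stage }n\}\,g(Y_n,\Delta_n,y).$$

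Insert this in (9) and average over $\omega$. The law of the process does not depend on $\omega$, so (7) gives the result. ∎

An ε-optimal policy controls the expected loss at each level fixed in advance. The cost (6), however, moves its weight to new levels as the process evolves. We therefore restart the policy whenever new levels become important. A potential argument shows that few restarts are needed.

**THEOREM 4.** *Let $K=8J/\delta$. If $K(K+1)\varepsilon\le1$ and $\Pi^*([0,4N],\varepsilon)\ne\varnothing$, then there exists $\pi\in\Pi$ such that*

$$C_i(\pi)\le4(K+1)(2K+3)\varepsilon,\qquad\forall i\in S_1.$$

*Proof.* Fix $\pi^\varepsilon\in\Pi^*([0,4N],\varepsilon)$. The policy $\pi$ proceeds in *rounds*. We describe one round, beginning at a running state, with stages and accumulated rewards counted from its beginning. Only cells with offset 0 are used.

Let $\mathcal T_n$ be the set of cells $I\subset(0,4N]$ of positive height such that $m_t(I)\ge\delta/2$ for some $t\le n$. The round ends at

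$$\sigma=\min\{n:\ Y_n\in S_0,\ \text{or }R_n\ge N,\ \text{or }|\mathcal T_n|>K\}.$$

Each height contributes at most $2/\delta$ cells to $\mathcal T_0$, so $1\le\sigma\le N$. At stage 0, and at each stage $0<n<\sigma$ with $\mathcal T_n\ne\mathcal T_{n-1}$, the policy starts $\pi^\varepsilon$ afresh from the present state. There are at most $K+1$ starts in a round. If $Y_\sigma\in S_1$, a new round begins at stage $\sigma$.

*Step 1: weighted losses.* Suppose that $w_n(x)\ge0$, $0\le x\le4N$, is determined by $\mathcal T_n$, and that $\sum_xw_n(x)\le B$ for $n<\sigma$. We claim that

$$E\sum_{n<\sigma}\sum_xw_n(x)G_n(x)\le(K+1)B\varepsilon. \tag{10}$$

Condition on the history at a start $\tau$. Until the next start or the end of the round, the weights are fixed and the process follows $\pi^\varepsilon$. Losses are nonnegative, so by (3) the conditional expected sum of $G_n(x)$ over this stretch is at most

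$$\rho_{Y_\tau}(\pi^\varepsilon,x-R_\tau)\le\varepsilon.$$

Each stretch thus contributes at most $B\varepsilon$, and (10) follows.

*Step 2: the cost of a round.* Let $n<\sigma$. Since $R_n<N$, the cost $c(Y_n,\Delta_n)$ involves $G_n(x)$ only for $0\le x<3N$.

For such $x$ and $1\le j\le J$, the interval $(x-2^{j-1},x+2^{j-1}]$ meets at most two cells of height $j$. If its mass is at least $\delta$, one of these cells has mass at least $\delta/2$. The round begins at a running state, so $M_n(0)=1$ and cells in $(-\infty,0]$ have no mass. The cell in question therefore lies in $(0,4N]$ and belongs to $\mathcal T_n$. By (5),

$$\lambda_{Y_n}(x-R_n)\le w_n(x):=\frac1N+\sum_{I\in\mathcal T_n}\frac{\mathbf 1\{(x-|I|/2,\,x+|I|/2]\cap I\ne\varnothing\}}{|I|}.$$

Put $w_n(x)=0$ for $x\ge3N$. Each indicator is nonzero for fewer than $2|I|$ integers $x$, so $\sum_xw_n(x)\le3+2K$. By (10),

$$E\sum_{n<\sigma}c(Y_n,\Delta_n)\le(K+1)(2K+3)\varepsilon. \tag{11}$$

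*Step 3: the probability that a round ends early.* Let

$$\Phi_n=\sum_{I\in\mathcal T_n}\big(m_n(I)-\delta/2\big).$$

Then $\Phi_0\ge0$. Cells of the same height are disjoint, so $\Phi_n\le J-\delta|\mathcal T_n|/2$. A cell that enters at stage $n+1$ contributes a nonnegative term to $\Phi_{n+1}$. By (2), the expected change in the mass of a cell $(a,b]\in\mathcal T_n$ is $G_n(b)-G_n(a)$. Hence

$$E[\Phi_{n+1}-\Phi_n\mid\mathcal F_n,\Delta_n]\ge-\sum_{(a,b]\in\mathcal T_n}G_n(a).$$

Sum over $n<\sigma$, and apply (10) with $w_n(x)$ equal to the number of cells of $\mathcal T_n$ whose left endpoint is $x$. This gives $E\Phi_\sigma\ge-K(K+1)\varepsilon\ge-1$. Thus

$$E|\mathcal T_\sigma|\le2(J+1)/\delta\le K/2,\qquad P\{|\mathcal T_\sigma|>K\}\le1/2.$$

*Step 4: summation over rounds.* If $Y_\sigma\in S_1$ and $|\mathcal T_\sigma|\le K$, then $R_\sigma\ge N$ and $\beta^{R_\sigma}\le1/2$. By Step 3,

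$$E\big[\beta^{R_\sigma}\mathbf 1\{Y_\sigma\in S_1\}\big]\le3/4.$$

This bound and (11) hold from every running state. Therefore $C_i(\pi)$ is at most $\sum_{t\ge0}(3/4)^t=4$ times the right side of (11). ∎

## 5. THE EXISTENCE OF NEARLY OPTIMAL STATIONARY POLICIES

The policy of Theorem 4 uses the history, but its cost is additive. Theorem 2 can therefore replace it by a stationary policy.

**THEOREM 5.** *Let $J\ge1$ be an integer and $\varepsilon>0$. If an integer system satisfies $\Pi^*([0,2^{J+2}],\varepsilon)\ne\varnothing$, then there exists $f\in F$ such that*

$$f^\infty\in\Pi^*\big([0,2^J],\ 27(\varepsilon J^4)^{1/3}\big).$$

*Proof.* Put $h=(\varepsilon J^4)^{1/3}$. We may assume $27h<1$. Take $\delta=16h/J<1$. Then

$$K=8J/\delta\ge8,\qquad K^2\varepsilon=h/4,$$

and in particular $K(K+1)\varepsilon\le1$. For $K\ge8$ we have $4(K+1)(2K+3)<11K^2$. Theorems 4 and 2 therefore give one $f\in F$ with $C_i(f^\infty)\le11h/4$ for all $i\in S_1$. By Theorem 3, $\rho_i(f^\infty,x)\le16h+11h$ for $0\le x\le2^J$. ∎

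With $J=\lceil\log_2l\rceil$, this theorem and Corollary 2.1 prove the upper bound in (1). A bound on the mean return extends the conclusion to all levels.

**COROLLARY 5.1.** *Let $0<\varepsilon<1$. Suppose that an integer system has $\Pi^*([0,+\infty),\varepsilon)\ne\varnothing$ and $E_i^\pi W\le m$ for all $i\in S_1$ and $\pi\in\Pi$. Then some $f^\infty$ belongs to*

$$\Pi^*\big([0,+\infty),\ 27\,\varepsilon^{1/3}\lceil\log_2(m/\varepsilon)\rceil^{4/3}\big).$$

*Proof.* Apply Theorem 5 with $J=\lceil\log_2(m/\varepsilon)\rceil$. For $x>2^J$, Markov's inequality gives $\rho_i(f^\infty,x)\le V_i^*(x)\le\varepsilon$. ∎

For a finite system, $f$ can be found without knowing an ε-optimal policy. One computes the value functions up to level $3N$ by the algorithm of [4], forms the cost (6), and solves the discounted problem (4) on the original state space. Theorem 3 then supplies an error bound for the policy obtained.

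## 6. EXAMPLES AND LOWER BOUNDS

In the first example the controller must repeatedly accept a loss of order $\varepsilon$ at one of several levels, or else quit. Quitting is harmful when judged from the present state, but almost harmless when judged from a state that precedes the latest random draw. A policy with memory can wait for a draw and then quit. A stationary policy cannot do this.

**EXAMPLE 1.** Fix integers $k\ge2$ and $s\ge1$, and let

$$D=k^2s,\qquad B=2D,\qquad0<\varepsilon\le\frac1{2kD},\qquad Q=\frac1{2k\varepsilon}\ge D.$$

*Positions.* Let $Z_1,\dots,Z_k$ be independent and uniform on $\{0,\dots,B^s-1\}$. Their $ks$ digits in base $B$ are revealed one at a time: first those of $Z_1$, starting with the most significant, then those of $Z_2$, and so on.

A *position* is a pair $(\theta,t)$, where $\theta$ is the string of revealed digits, $1\le|\theta|\le ks$, and $0\le t\le k$. Unless it exits, the process moves from $(\theta,t)$ to $(\theta,t-1)$ when $t\ge1$, and from $(\theta,0)$ to $(\theta b,k)$, where $b$ is the next digit. The positions $(\theta,0)$ with $|\theta|=ks$ are *final*. Put

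$$d=t+k(ks-|\theta|),\qquad\gamma=1+t+(k+1)(ks-|\theta|).$$

Here $\gamma$ counts the positions that remain, including the present one, and $d$ counts those among them with $t\ge1$. We have $\gamma\le B$ and $d\le D$, with $d=D$ when $|\theta|=1$ and $t=k$.

*Rewards.* All running rewards are 1. To *exit with prize $v$* is to move to a target state with exit reward $\gamma-1+v$. The total return is then the prize plus the value of $\gamma$ at the initial position. Three prize distributions are used.

- A *small prize* is uniform on $\{1,\dots,2k\}$.
- A *final prize* is $B^s+Z_\kappa$ with probability $D/(kQ)$ for each $\kappa=1,\dots,k$, and 0 otherwise. Digits not yet revealed are drawn uniformly.
- The *nominal prize* at a position is a small prize with probability $d/(Q+d)$, and a final prize otherwise.

*States and actions.* The finite set $S(\theta,t)$ of states at each position is defined backward.

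I. A final position has one state. Its only action exits with a final prize.

II. Any other position $(\theta,0)$ has one state for each family $(j_b)_{0\le b<B}$ with $j_b\in S(\theta b,k)$. Its only action moves to $j_b$ with $b$ uniform.

III. A position with $t\ge1$ has an *idle state* for each $j\in S(\theta,t-1)$. The action *pass* exits with a small prize with probability $1/(Q+d)$, and otherwise moves to $j$.

IV. A position with $t\ge1$ also has a *menu state* for each $k$-element set $U\subset\{1,\dots,2k\}$ and each family $(j_u)_{u\in U}$ in $S(\theta,t-1)$. Action $u\in U$ acts like *pass* with successor $j_u$, except that the prize $u$, if drawn, is lowered to $u-1$.

V. Every idle or menu state also has the action *quit*. Suppose that the last digit of $\theta$ is the $p$th digit of $Z_\kappa$. Then *quit* exits with the nominal prize, except that the prize $B^s+Z_\kappa$ belonging to this index $\kappa$ is lowered by $B^{s-p}$.

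**THEOREM 6.** *The system of Example 1 is finite and has $W\le3B^s$. It has a deterministic policy in $\Pi^*([0,+\infty),\varepsilon)$. For every $f\in F$ there exist $i\in S_1$ and $0\le x\le3B^s$ such that $\rho_i(f^\infty,x)\ge D\varepsilon/4$.*

*Proof.* All prizes lie in $[0,2B^s]$, which gives the bound on $W$. In particular, finitely many target states suffice.

*Step 1: the losses.* If no prize were lowered, every policy would produce the nominal prize of the initial position. This follows by backward induction from

$$\frac1{Q+d}+\frac{Q+d-1}{Q+d}\cdot\frac{d-1}{Q+d-1}=\frac d{Q+d}.$$

Hence $V_i^*(\gamma+v)\le P\{\text{nominal prize}>v\}$. Equality is attained by never quitting and never choosing action $v+1$, which is possible because $k\ge2$. The only nonzero losses are therefore

$$g(i,u,\gamma+v)=\frac{\mathbf 1\{v=u-1\}}{2k(Q+d)}, \tag{12}$$

$$g(i,\mathrm{quit},\gamma+v)=\frac D{k(Q+d)}\,P\{v<B^s+Z_\kappa\le v+B^{s-p}\mid\theta\}. \tag{13}$$

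Since $Q\le Q+d\le2Q$, the coefficient in (12) lies in $[\varepsilon/2,\varepsilon]$, and that in (13) lies in $[D\varepsilon,2D\varepsilon]$. Both $\gamma$ and the remaining level decrease by one at each stage, so $v$ stays fixed when (3) is applied.

*Step 2: an ε-optimal policy.* Until a new digit is revealed, pass at idle states, and at menu states choose the least action of $U$ not chosen before. Such an action exists, since at most $k-1$ choices precede it. As soon as a new digit is revealed, quit.

The losses (12) total at most $\varepsilon$ for each $v$, and they vanish for $v\ge2k$. The loss (13) vanishes unless $v\ge B^s-B^{s-1}\ge2k$. Suppose that the new digit is the $p$th digit of $Z_\kappa$. Given the initial string, $Z_\kappa$ is uniform on $B^{s-p+1}$ consecutive integers. The average of (13) over the new digit is thus at most $2D\varepsilon/B=\varepsilon$. By (3), the policy is ε-optimal at every state and level.

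*Step 3: stationary policies that quit.* Suppose that $f$ quits at some state $i$. Given the string at $i$, the number $Z_\kappa$ in (13) ranges over $B^{s-p}$ consecutive integers. If $z$ is the least of them, the probability in (13) is 1 at $v=B^s+z-1$. The regret there is at least $D\varepsilon$.

*Step 4: stationary policies that never quit.* The following adversary argument is in the spirit of lower bounds for on-line load balancing [15].

Let $\nu_u(i)$ be the expected number of times that $f$ chooses $u$, starting from $i$, when the exits with small prizes are suppressed. Thus $\nu_u=0$ at final positions, and $\nu_u$ is averaged over the successors at a state of type II. At idle and menu states, respectively,

$$\nu_u(i)=\nu_u(j),\qquad\nu_u(i)=\mathbf 1\{f(i)=u\}+\nu_u(j_{f(i)}).$$

At these states the probability of continuing is $(Q+d-1)/(Q+d)$. Backward induction with (3) and (12) therefore gives

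$$\rho_i(f^\infty,\gamma+u-1)=\frac{\nu_u(i)}{2k(Q+d)}\ge\frac\varepsilon2\,\nu_u(i). \tag{14}$$

Let $\nu_u^*(\theta,t)=\max\{\nu_u(i):i\in S(\theta,t)\}$. Since all families occur in II, at a nonfinal position $\nu_u^*(\theta,0)$ is the average over $b$ of $\nu_u^*(\theta b,k)$. For $t\ge1$, the idle states give $\nu_u^*(\theta,t)\ge\nu_u^*(\theta,t-1)$.

Moreover, fewer than $k$ indices $u$ satisfy

$$\nu_u^*(\theta,t)<\nu_u^*(\theta,t-1)+1. \tag{15}$$

Otherwise, let $U$ consist of $k$ such indices, and let $j_u$ maximize $\nu_u$ on $S(\theta,t-1)$. The action that $f$ chooses at the corresponding menu state contradicts (15).

Hence $\sum_{u=1}^{2k}\nu_u^*$ increases by at least $k$ whenever $d$ increases by one. At a position with $d=D$ the sum is at least $kD$, so some $u$ has $\nu_u^*\ge D/2$. Now (14) gives a regret of at least $D\varepsilon/4$. ∎

**COROLLARY 6.1.** *Let $0<\varepsilon\le1/32$ and let $l\ge24$ be an integer. Then (1) holds. If $l\ge\varepsilon^{-2}$, then also*

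$$H(\varepsilon,l)\ge\frac1{54}\min\Big\{1,\ \frac{\varepsilon\log l}{\log(1/\varepsilon)}\Big\}^{1/3}. \tag{16}$$

*Proof.* Only the lower bounds remain. We use $\lfloor a\rfloor\ge2a/3$ for $a\ge2$.

For (1), take $s=1$ and $k=\lfloor\min\{(l/6)^{1/2},(2\varepsilon)^{-1/3}\}\rfloor\ge2$. Then $\varepsilon\le1/(2k^3)$ and $3B=6k^2\le l$. By Theorem 6,

$$H(\varepsilon,l)\ge\frac{k^2\varepsilon}4\ge\frac19\min\{\varepsilon l/6,\ 2^{-2/3}\varepsilon^{1/3}\}.$$

For (16), put $\Lambda=\log l/\log(1/\varepsilon)$ and take

$$s=\lfloor\min\{\Lambda,1/(16\varepsilon)\}\rfloor\ge2,\qquad k=\lfloor(2\varepsilon s)^{-1/3}\rfloor\ge2.$$

Then $\varepsilon\le1/(2kD)$ and $B\le1/(2\varepsilon)$, so $3B^s\le\varepsilon^{-s}\le l$. Also $\varepsilon s\ge\min\{1,\varepsilon\Lambda\}/24$. Therefore

$$H(\varepsilon,l)\ge\frac{k^2s\varepsilon}4\ge\frac{(\varepsilon s)^{1/3}}{9\cdot2^{2/3}}\ge\frac{\min\{1,\varepsilon\Lambda\}^{1/3}}{9\cdot96^{1/3}},$$

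and $9\cdot96^{1/3}<54$. ∎

In these examples $W\le l$ and the ε-optimal policy is deterministic. Thus (1) and (16) remain valid if the definition of $H$ is restricted to finite systems with both properties.

The second example shows that, when the range of levels is unrestricted, randomization and a clock cannot substitute for memory, even at one initial state and one level.

**EXAMPLE 2.** Fix $0<\varepsilon<1$ and an integer $D\ge1$. Put

$$p=\varepsilon/2,\qquad B=\lceil8/\varepsilon\rceil,\qquad b_t=B^{D-t}\quad(1\le t\le D),\qquad K=2B^D.$$

There is one target state $i_{D+1}$, with exit reward 0. For $1\le t\le D$ there are a decision state $i_t$ and states $(t,u)$, $0\le u<b_t$. Two actions are available at $i_t$.

- *Risk* earns $K$. It moves to the target with probability $p$, which we call a failure, and otherwise to $(t,U_t)$, where $U_t$ is uniform on $\{0,\dots,b_t-1\}$.
- *Pay* earns $K-2b_t$ and always moves to $(t,U_t)$.

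The state $(t,u)$ earns $K+u$ and moves to $i_{t+1}$. Finally, a state $i_0$ draws $\tau$ uniformly from $\{1,\dots,D\}$ and leads to $i_\tau$ through a path of $2(\tau-1)$ additional states. These states and $i_0$ have one action each and earn $K$. Starting from $i_0$, the state $i_t$ can therefore be occupied only at stage $2t-1$.

**THEOREM 7.** *The system of Example 2 has $W\le(2D+2)K$ and a deterministic policy in $\Pi^*([0,+\infty),\varepsilon)$. At $x_0=(2D+1)K-1$,*

$$V_{i_0}^*(x_0)\ge1-\varepsilon,\qquad V_{i_0}(\pi,x_0)\le\frac2{\varepsilon D}\quad\text{for every Markov policy }\pi.$$

*Proof.* The bound on $W$ follows from $\sum_tb_t<K$. Draw all the $U_t$ in advance, and let $\overline W$ be the return that would result with no payment and no failure. Then $V_i^*(x)\le P_i\{\overline W>x\}$.

Consider the policy that risks at the first decision state it meets and pays at all later ones. If it meets none, its regret is zero. Otherwise condition on the first one being $i_\tau$. The policy fails with probability $p$. If it does not fail, its return is $\overline W-a_\tau$, where

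$$a_\tau=2\sum_{t>\tau}b_t\le4b_\tau/B.$$

The variable $\overline W$ contains the independent uniform summand $U_\tau$. Hence, for every $x$,

$$P\{x<\overline W\le x+a_\tau\}\le a_\tau/b_\tau\le\varepsilon/2.$$

The objective function of this policy is thus at least $P_i\{\overline W>x\}-\varepsilon$, so the policy is ε-optimal. From $i_0$ we always have $\overline W>x_0$, which gives $V^*_{i_0}(x_0)\ge1-\varepsilon$.

Now let a Markov policy start from $i_0$, and let $\alpha_t$ be its probability of risking at $i_t$ at stage $2t-1$. After a failure, $W<2DK+K$. After a payment at $i_\tau$, we also have $W\le x_0$, because $\sum_{t\ge\tau}U_t<2b_\tau$. So $W>x_0$ requires a risk at $i_\tau$ and no later failure. Therefore

$$V_{i_0}(\pi,x_0)\le\frac1D\sum_{\tau=1}^D\alpha_\tau\prod_{t>\tau}(1-p\alpha_t)=\frac1{pD}\Big(1-\prod_{t=1}^D(1-p\alpha_t)\Big)\le\frac2{\varepsilon D}.\qquad ∎$$

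**COROLLARY 7.1.** I. *For every $\varepsilon>0$, $\lim_{l\to\infty}H(\varepsilon,l)=1$.*

II. *For $0<\varepsilon<1/2$, there is a finite system with rational running rewards in $[1/2,3/2]$, with $W\le4\varepsilon^{-2}+4$, and with $\Pi^*([0,+\infty),\varepsilon)\ne\varnothing$, in which every Markov policy has regret at least $1-2\varepsilon$ at one fixed state and level.*

*Proof.* For I, apply Theorem 7 with an arbitrarily small $\varepsilon'\le\varepsilon$ and let $D\to\infty$. For II, take $D=\lceil2\varepsilon^{-2}\rceil$ and divide all rewards by $K$. ∎

By part II, integrality in Theorem 5 cannot be replaced by positive upper and lower bounds on the running rewards.

## 7. SUMMARY

We have determined, up to a logarithmic factor, how the stationarity theorem of [4] degrades when optimality at all levels is relaxed to ε-optimality. For integer rewards, the worst-case error of the best deterministic stationary policy on $[0,l]$ has order $\varepsilon l$ when $24\le l\le\varepsilon^{-2/3}$. It is $\varepsilon^{1/3+o(1)}$ as $\varepsilon\to0$ when $l\ge\varepsilon^{-2/3}$ and $\log l=\varepsilon^{-o(1)}$. A policy that meets the upper bound is obtained from one discounted problem built from the value functions. Without a bound on $l$, the error can be arbitrarily close to 1, even for randomized Markov policies.

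Two questions remain open. The first is the exact power of $\log l$, which is $1/3$ in (16) and $4/3$ in (1). The second is whether randomized stationary policies admit a better exponent of $\varepsilon$, since Theorem 6 concerns deterministic ones only.
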